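\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand*{\trans}{^\top}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Spectral Reality for Two Fourth-Order
Nonsymmetric Finite-Difference Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a uniform grid of an interval with Dirichlet boundary conditions, the
Bramble--Hubbard scheme and the fourth-order one-sided scheme lead to
nonsymmetric discrete Laplacians.
Feng, Gao, and Shao recently proved that both matrices have only real and
positive eigenvalues in every dimension \(n\ge5\), by locating the roots of
their characteristic polynomials.
We give a proof of a few lines for each scheme: an explicit similarity
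transformation turns the matrix into a symmetric positive definite one.
The argument treats all \(n\ge5\) at once, needs no computer assistance, and
also shows that both matrices are diagonalizable.

\medskip\noindent
\textbf{Keywords:} Discrete Laplacian, finite-difference method, real spectrum,
symmetrization

\smallskip\noindent
\textbf{AMS subject classifications (2020).} 65N06, 15A18, 15B48
\end{abstract}

\section{Introduction}

The Dirichlet eigenvalue problem
\begin{equation}
\label{eq:problem}
    -\Delta u=\lambda u \quad\text{in }\Omega,
    \qquad u=0 \quad\text{on }\partial\Omega
\end{equation}
on a bounded domain has a real and positive spectrum, and one would like a
discretization to share this property.
The standard second-order finite-difference matrix does, because it is symmetric
positive definite~\cite{LeVeque}.
Fourth-order schemes such as those in~\cite{BH62,Kuttler,Zhao} change the
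stencil next to the boundary, and symmetry is then lost.

Feng, Gao, and Shao~\cite{FGS} proved that on an interval, with \(n\ge5\)
equally spaced interior points, the spectrum is nevertheless real and positive
for the Bramble--Hubbard scheme and for the fourth-order one-sided scheme.
They split each matrix into two blocks, compute the characteristic polynomials,
and count sign changes with the help of trigonometric sums.
For the one-sided scheme this count misses two roots in each block.
Recovering them takes a midpoint estimate and a distinction of cases modulo
\(6\), and the dimensions \(n=5,6,7\) are checked by computer.

In this work, we replace that analysis by explicit similarity transformations to
symmetric positive definite matrices.
The main observation is that, in both schemes, the boundary rows are corrected by
rows of a polynomial in the second-difference matrix \(K\).
For the one-sided scheme this polynomial is the indefinite matrix \(K^2(K-I)\),
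and a shift by \(13I\) allows the factor \(K-I\) to be divided out.
Beyond matrix multiplication, we use only the bounds \(0\prec K\prec4I\) and the
square root of a positive definite matrix.

The comparison matrix \(S\) below, and the view of the discrete Laplacian as a
rank-two perturbation of it, come from~\cite{FGS}.
Our factor \(K-I\) is the matrix counterpart of the factor \(1-2\cos\gamma_i\) in
their characteristic polynomials.
Symmetrizing the product of a positive definite and a symmetric matrix by a
square root is classical~\cite{Carlson}, and so is the use of a shift to make a
pencil definite; see, e.g., \cite{HMT}.
Matrices of Bramble--Hubbard type were also studied much earlier through
factorizations into \(M\)-matrices~\cite{BH64} and through oscillation
matrices~\cite{Price}.\footnote{As we recall it, \cite{Price} already obtains real
positive eigenvalues for matrices of this type. We have not checked its exact
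statement, and we claim no priority for the conclusion of Theorem~\ref{thm:BH}.}
For the one-sided scheme, the proof in~\cite{FGS} is the only earlier one we know.
No result of these papers is used in our proofs.

Section~\ref{sec:prelim} defines the two matrices and states the theorems.
Section~\ref{sec:BH} treats the Bramble--Hubbard scheme, Section~\ref{sec:OS}
treats the one-sided scheme, and Section~\ref{sec:conclusion} gives a brief
summary.

\section{Preliminaries}
\label{sec:prelim}

We discretize~\eqref{eq:problem} on \(\Omega=(0,1)\) with \(n\ge5\) interior
points and spacing \(h=1/(n+1)\).
For real symmetric matrices, \(X\succ Y\) and \(X\succeq Y\) mean that \(X-Y\) is
positive definite and positive semidefinite, respectively.
The columns of the identity matrix \(I\) are \(e_1,\dots,e_n\).

\subsection{Fourth-Order FDM}

Both discrete Laplacians have the form \(L/(12h^2)\), where
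\begin{equation}
\label{eq:L}
    L=
    \begin{bmatrix}
        b_0 & b_1 & b_2 & b_3\\
        -16 & 30 & -16 & 1\\
        1 & -16 & 30 & -16 & 1\\
        & \ddots & \ddots & \ddots & \ddots & \ddots\\
        & & 1 & -16 & 30 & -16 & 1\\
        & & & 1 & -16 & 30 & -16\\
        & & & b_3 & b_2 & b_1 & b_0
    \end{bmatrix}\in\R^{n\times n}.
\end{equation}
The positive factor \(1/(12h^2)\) plays no role, so we work with \(L\).
The schemes differ only in the vector \(b=[b_0,b_1,b_2,b_3]\).
\begin{itemize}
    \item \textbf{Bramble--Hubbard scheme~\cite{BH62}:}
    \begin{equation}
    \label{eq:bBH}
        b=[24,\,-12,\,0,\,0].
    \end{equation}
    \item \textbf{Fourth-order one-sided scheme~\cite{Zhao}:}
    \begin{equation}
    \label{eq:bOS}
        b=[20,\,-6,\,-4,\,1].
    \end{equation}
\end{itemize}
The following statements contain Theorems~1 and~2 of~\cite{FGS}.

\begin{theorem}
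\label{thm:BH}
Let \(n\ge5\), and let \(L\) be the Bramble--Hubbard matrix given
by~\eqref{eq:L} and~\eqref{eq:bBH}.
Then \(L\) is similar to a real symmetric positive definite matrix.
In particular, \(L\) is diagonalizable and its eigenvalues are real and positive.
\end{theorem}

\begin{theorem}
\label{thm:OS}
Let \(n\ge5\), and let \(L\) be the one-sided matrix given by~\eqref{eq:L}
and~\eqref{eq:bOS}.
Then \(L\) is similar to a real symmetric positive definite matrix.
In particular, \(L\) is diagonalizable and its eigenvalues are real and positive.
\end{theorem}

\subsection{The Second-Difference Matrix}

Define the symmetric \(n\times n\) matrices
\[
    K=\operatorname{Tridiag}(-1,2,-1),\qquad
    S=K^2+12K,\qquad
    B=e_1e_1\trans+e_ne_n\trans.
\]
The eigenvalues of \(K\) are \(\kappa_k=2-2\cos\frac{k\pi}{n+1}\) for
\(1\le k\le n\); see, e.g., \cite{LeVeque}.
Hence
\begin{equation}
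\label{eq:bounds}
    0\prec K\prec4I,\qquad S\succ0,\qquad 0\preceq B\preceq I.
\end{equation}
For \(2\le i\le n-1\), row \(i\) of \(K^2\) is the stencil \([1,-4,6,-4,1]\)
centered on the diagonal, with any entry in column \(0\) or \(n+1\) dropped.
Adding \(12\,[0,-1,2,-1,0]\) gives \([1,-16,30,-16,1]\), so \(S\) and \(L\) agree
in these rows.
Near the boundary,
\begin{equation}
\label{eq:rows}
\begin{aligned}
    e_1\trans K^2&=[5,\,-4,\,1,\,0,\,0,\dots,0],\\
    e_2\trans K^2&=[-4,\,6,\,-4,\,1,\,0,\dots,0],\\
    e_1\trans S&=[29,\,-16,\,1,\,0,\,0,\dots,0].
\end{aligned}
\end{equation}
Reversing the order of both rows and columns leaves \(L\), \(K\), and \(B\)
unchanged.
Therefore an identity \(L=S-B\,p(K)\), with \(p\) a polynomial, holds as soon as
it holds in the first row.

\section{Spectral Analysis of the Bramble--Hubbard Scheme}
\label{sec:BH}

For each scheme we proceed in two steps.
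\textbf{Step~A} expresses \(L\) through \(K\) and \(B\), and \textbf{Step~B}
symmetrizes the result.

\subsection{Step A: The Boundary Correction}

\begin{lemma}
\label{lem:BH}
The Bramble--Hubbard matrix satisfies \(L=S-BK^2\).
\end{lemma}

\begin{proof}
By~\eqref{eq:rows}, the first row of \(S-BK^2\) consists of
\([29,-16,1,0]-[5,-4,1,0]=[24,-12,0,0]\) followed by zeros.
\end{proof}

\subsection{Step B: Symmetrization}

\begin{proof}[Proof of Theorem~\ref{thm:BH}]
Lemma~\ref{lem:BH} gives
\[
    KLK^{-1}=S-KBK=12K+K(I-B)K.
\]
This matrix is symmetric, and it is positive definite because \(K\succ0\) and
\(I-B\succeq0\).
\end{proof}

\begin{remark}
Although it is not needed above, the interlacing property
in~\cite[Theorem~3]{FGS} can be read off from this symmetric matrix.
The orthonormal eigenvectors \(q_k\) of \(K\) have entries
\((q_k)_j=\sqrt{2/(n+1)}\,\sin\frac{jk\pi}{n+1}\), so
\((q_k)_n=(-1)^{k+1}(q_k)_1\ne0\).
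Put \(\mu_k=\kappa_k^2+12\kappa_k\) and \(v_k=\sqrt2\,\kappa_k(q_k)_1\).
In this basis \(S-KBK\) splits into one block for odd \(k\) and one for even
\(k\), each of the form \(\operatorname{diag}(\mu_k)-vv\trans\).
The secular function \(1+\sum_k v_k^2/(z-\mu_k)\) of a block changes sign below
its first pole and between any two consecutive poles.
Each of these intervals thus holds exactly one eigenvalue of the block, and the
lowest one is positive by Theorem~\ref{thm:BH}.
\end{remark}

\section{Spectral Analysis of the Fourth-Order One-Sided Scheme}
\label{sec:OS}

\subsection{Step A: The Boundary Correction}

\begin{lemma}
\label{lem:OS}
The one-sided matrix satisfies \(L=S-B(K-I)K^2\).
\end{lemma}

\begin{proof}
Since \(e_1\trans(K-I)=e_1\trans-e_2\trans\), it follows from~\eqref{eq:rows} that
the first row of \(S-B(K-I)K^2\) consists of
\[
    [29,-16,1,0]-[5,-4,1,0]+[-4,6,-4,1]=[20,-6,-4,1]
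\]
followed by zeros.
\end{proof}

\subsection{Step B: Symmetrization}

The correction now contains the indefinite factor \(K-I\).
After a shift, \(S\) contains the same factor:
\begin{equation}
\label{eq:shift}
    S-13I=(K+13I)(K-I).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:OS}]
Set
\[
    W=K(K+13I)^{-1/2},\qquad C=WBW.
\]
The matrix \(W\) is symmetric positive definite and commutes with \(S\).
Each eigenvalue \(\kappa\in(0,4)\) of \(K\) satisfies
\(\kappa^2<4\kappa<\kappa+13\), so \(W^2\prec I\).
By~\eqref{eq:bounds} we get \(0\preceq C\preceq W^2\prec I\).
Thus \(R=(I-C)^{1/2}\) is symmetric positive definite, and it commutes with
\(C\).

By~\eqref{eq:shift}, \((K-I)K^2=W^2(S-13I)\).
Lemma~\ref{lem:OS} therefore reads \(L=S-BW^2(S-13I)\), and so
\[
    WLW^{-1}=S-C(S-13I)=R^2S+13C.
\]
Conjugating once more, by \(R^{-1}\), we obtain
\begin{equation}
\label{eq:main}
    (R^{-1}W)\,L\,(R^{-1}W)^{-1}=RSR+13C.
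\end{equation}
The right-hand side is symmetric, and it is positive definite because
\(RSR\succ0\) and \(C\succeq0\).
\end{proof}

\begin{remark}
Identity~\eqref{eq:main} also locates the eigenvalues
\(\lambda_1\le\dots\le\lambda_n\) of the one-sided matrix, because it shows that
\(L-13I\) is similar to \(R(S-13I)R\).
Ostrowski's theorem~\cite[Theorem~4.5.9]{HJ} states that, for \(X\) real
symmetric and \(R\) real and nonsingular, the \(k\)th smallest eigenvalue of
\(RXR\trans\) is that of \(X\) multiplied by a number between the extreme
eigenvalues of \(RR\trans\).
Since \(0\prec R^2\preceq I\), we get
\[
    \lambda_k-13=\theta_k(\mu_k-13),\qquad 0<\theta_k\le1,\qquad 1\le k\le n,
\]
where \(\mu_k=\kappa_k^2+12\kappa_k\).
In particular, \(13\) is an eigenvalue of \(L\) exactly when some \(\kappa_k\)
equals \(1\), that is, when \(3\) divides \(n+1\), and it is then simple.
So the double root at \(13\), which the proof in~\cite{FGS} has to allow for when
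\(n\equiv2\) or \(5\pmod 6\), never occurs.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For every \(n\ge5\), the one-dimensional Dirichlet Laplacians of the
Bramble--Hubbard scheme and the fourth-order one-sided scheme are similar, up to
the factor \(1/(12h^2)\), to the symmetric positive definite matrices
\(12K+K(I-B)K\) and \(RSR+13C\), respectively.
This gives the two main theorems of~\cite{FGS}, together with diagonalizability.
The argument is specific to these two schemes.
For one-sided schemes of higher order, exact computations in~\cite{FGS} show that
nonreal eigenvalues can occur.

\begin{thebibliography}{10}

\bibitem{BH62}
J.~H. Bramble and B.~E. Hubbard.
On the formulation of finite difference analogues of the Dirichlet problem for
Poisson's equation.
\emph{Numer. Math.}, 4:313--327, 1962.

\bibitem{BH64}
J.~H. Bramble and B.~E. Hubbard.
On a finite difference analogue of an elliptic boundary problem which is neither
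diagonally dominant nor of non-negative type.
\emph{J. Math. and Phys.}, 43:117--132, 1964.

\bibitem{Carlson}
D.~H. Carlson.
On real eigenvalues of complex matrices.
\emph{Pacific J. Math.}, 15(4):1119--1129, 1965.

\bibitem{FGS}
Y.~Feng, W.~Gao, and M.~Shao.
Spectral reality for certain fourth-order nonsymmetric finite-difference
Laplacians.
arXiv:2609.32410, 2026.

\bibitem{HMT}
N.~J. Higham, D.~S. Mackey, and F.~Tisseur.
Definite matrix polynomials and their linearization by definite pencils.
\emph{SIAM J. Matrix Anal. Appl.}, 31(2):478--502, 2009.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}.
Cambridge University Press, second edition, 2013.

\bibitem{Kuttler}
J.~R. Kuttler.
A fourth-order finite-difference approximation for the fixed membrane
eigenproblem.
\emph{Math. Comp.}, 25:237--256, 1971.

\bibitem{LeVeque}
R.~J. LeVeque.
\emph{Finite Difference Methods for Ordinary and Partial Differential Equations}.
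SIAM, Philadelphia, 2007.

\bibitem{Price}
H.~S. Price.
Monotone and oscillation matrices applied to finite difference approximations.
\emph{Math. Comp.}, 22:489--516, 1968.

\bibitem{Zhao}
S.~Zhao.
On the spurious solutions in the high-order finite difference methods for
eigenvalue problems.
\emph{Comput. Methods Appl. Mech. Engrg.}, 196:5031--5046, 2007.

\end{thebibliography}
\end{document}
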